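# How often the positive semidefinite Procrustes problem has a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite Procrustes (PSDP) problem minimizes $\|AX-B\|_F^2$ over the positive semidefinite matrices $A$ of order $n$. Gillis and Sharma reported that the infimum was never attained on their random instances with $\operatorname{rank}(X)<n$, and left this unexplained. Let $X$ be any matrix of rank $1\le r<n$ whose nonzero singular values have condition number $\kappa$, and let $B$ have independent standard Gaussian entries. We show that the probability of attainment equals an explicit product over pairs of singular values, up to a factor $e^{O(r\log 2\ell)}$, where $\ell=\min(r,1+\log\kappa)$. This extends the Dean–Majumdar exponent $(\log 3)/4$ from equal singular values to arbitrary ones. If $\kappa\to\infty$ and $\log\kappa\,\log\log\kappa=o(r)$, the largest possible probability is $\exp(-(\pi^2/8+o(1))r^2/\log\kappa)$, and geometric singular values achieve this rate. Almost surely when the infimum is not attained, $\epsilon$-solutions need a norm of order $1/\epsilon$, and the gradient and fast gradient methods on the unreduced problem have errors of exact orders $k^{-1/3}$ and $k^{-2/3}$.

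## 1 Introduction

For $X,B\in\mathbb R^{n,m}$, the PSDP problem asks for
$$f^*=\inf_{A\in\mathcal S^n_\succeq}f(A),\qquad f(A)=\|AX-B\|_F^2, \tag{$\mathcal P$}$$
where $\mathcal S^n_\succeq$ is the cone of positive semidefinite matrices in the space $\mathcal S^n$ of real symmetric matrices. A typical use is the estimation of a compliance matrix from measured forces and displacements [15].

If $\operatorname{rank}(X)<n$, there may be no minimizer, and criteria for attainment are classical [15]. Gillis and Sharma [11] reduced $(\mathcal P)$ to a strongly convex subproblem and constructed $\epsilon$-solutions for the unattained case. With Gaussian $B$ and $\operatorname{rank}(X)<n$, this case occurred in all their experiments. In [11, Remark 5.1] they give a heuristic based on equal singular values, and note that a rigorous explanation is missing. We determine how often the unattained case occurs, and how far their treatment of it can be improved.

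For equal singular values, the probability of attainment is the probability that a matrix from the Gaussian orthogonal ensemble is positive definite. Dean and Majumdar [9] found that it is $\exp(-(\frac{\log3}{4}+o(1))r^2)$. Further terms were computed in [6], and the other intrinsic volumes of the semidefinite cone in [1]. These works rely on orthogonal invariance.

Unequal singular values lead to the real form of the Gaussian measure in the Kontsevich model, which is not invariant. Its Hermitian form has Pfaffian formulas [7]. They come from the Harish-Chandra–Itzykson–Zuber formula, which does not apply to real symmetric matrices. The asymptotic theory of spherical integrals [12] does cover real matrices, but it requires convergent spectra and leads to a variational problem. We know of no earlier explicit exponent for unequal singular values.

**Notation.** We write $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and $[s]=s_1+\dots+s_r$. Powers and exponentials of vectors are taken entrywise. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

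### 1.1 Contributions and outline of the paper

Section 2 expresses the probability of attainment as a Gaussian integral and collects some known tools.

Section 3 contains the main result, Theorem 3.1. For Gaussian $B$ and every $X$ of rank $1\le r<n$, it bounds this probability above and below in terms of one explicit product. The bounds are not asymptotic. Corollary 3.8 derives the extremal dependence on $\kappa$ in the range given in the abstract. The geometric spectra used as ill-conditioned tests in [11] turn out to be asymptotically the most favorable ones.

Section 4 proves two lower bounds under a condition that holds almost surely when the infimum is not attained. First, the norm $O(1/\epsilon)$ of the $\epsilon$-solutions of [11] is of optimal order. Second, on the unreduced problem, the usual rates $O(1/k)$ and $O(1/k^2)$ of the gradient and fast gradient methods fail.

## 2 Preliminary results

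Throughout, $X$ has rank $1\le r<n$ and $X=U_1\Sigma V_1^T$. Here $U=[U_1\ U_2]$ and $[V_1\ V_2]$ are orthogonal, and $\Sigma=\operatorname{diag}(\sigma)$ with the singular values in *increasing* order, $0<\sigma_1\le\dots\le\sigma_r$. Put
$$\kappa=\sigma_r/\sigma_1,\qquad B_1=U_1^TBV_1,\qquad Z=U_2^TBV_1\Sigma^{-1}.$$
Let $\hat A$ be the unique minimizer of $\|A_{11}\Sigma-B_1\|_F^2$ over $\mathcal S^r_\succeq$. The gradient of this function on $\mathcal S^r$ at $\hat A$ is
$$S=(\hat A\Sigma-B_1)\Sigma+\Sigma(\hat A\Sigma-B_1)^T.$$
Optimality gives $S\succeq0$ and $S\hat A=0$. We set $\gamma=\operatorname{tr}(ZSZ^T)$.

**Lemma 2.1** ([11, Theorem 3.1 and its proof]). *Let $A\in\mathcal S^n$, and let $A_{11}\in\mathcal S^r$ and $A_{21}$ form the first block column of $U^TAU$. Then*
$$f(A)-f^*=\|A_{11}\Sigma-B_1\|_F^2-\|\hat A\Sigma-B_1\|_F^2+\|(A_{21}-Z)\Sigma\|_F^2.$$
*The infimum is attained if and only if $\ker\hat A\subseteq\ker Z$.*

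Expanding the first square around $\hat A$ gives
$$f(A)-f^*=\|(A_{11}-\hat A)\Sigma\|_F^2+\operatorname{tr}(SA_{11})+\|(A_{21}-Z)\Sigma\|_F^2. \tag{2.1}$$

**Lemma 2.2.** *Let $B$ have independent standard Gaussian entries. The infimum is attained with probability*
$$p(\sigma)=\frac{\int_{A\succ0}e^{-\operatorname{tr}(\Sigma^2A^2)/2}\,dA}{\int_{\mathcal S^r}e^{-\operatorname{tr}(\Sigma^2A^2)/2}\,dA}.$$
*Almost surely, if it is not attained then $\gamma>0$.*

**Proof.** Let $T$ minimize $\|T\Sigma-B_1\|_F$ over $\mathcal S^r$. Then $T\Sigma$ is the orthogonal projection of a standard Gaussian matrix onto $\mathcal S^r\Sigma$. Hence $T$ has density proportional to $e^{-\|T\Sigma\|_F^2/2}$, and $\mathbb P(T\succ0)=p(\sigma)$.

If $T\succ0$, then $\hat A=T$ and the infimum is attained. Otherwise, almost surely $T\not\succeq0$, so $\hat A\ne T$ and $S\neq0$. The matrix $Z$ has at least one row, has a density, and is independent of $B_1$. Thus $ZS\ne0$ almost surely, and so $\gamma>0$. Since the range of $S$ lies in $\ker\hat A$, the criterion of Lemma 2.1 fails. ∎

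The function $p$ is continuous and is unchanged when $\sigma$ is multiplied by a positive scalar. The diagonal entries of $T$ are independent and centered, so $p\le2^{-r}$.

We use two standard changes of variables [14]. Lebesgue measure on $\mathcal S^r$ induces the density $\omega_r\Delta(\lambda)$ on the decreasingly ordered eigenvalues, for a constant $\omega_r$. For $N\ge r$, Lebesgue measure on $(z_1,\dots,z_N)\in\mathbb R^{r,N}$ induces on $W=\sum z_kz_k^T$ the density
$$\frac{\pi^{rN/2}}{\Gamma_r(N/2)}\det(W)^{(N-r-1)/2},\qquad \Gamma_r(N/2)=\pi^{r(r-1)/4}\prod_{j=1}^r\Gamma\Big(\frac{N+1-j}2\Big). \tag{2.2}$$

The next two lemmas are also known. The first is the change of variables behind the Dixon–Anderson integral; see [2, 10] and [5, Lemma 3.2]. The second is the identity behind [5, Theorem 2.1].

**Lemma 2.3.** *Let $M\in\mathcal S^r$ have eigenvalues $\mu_1>\dots>\mu_r$. Lebesgue measure on $z\in\mathbb R^r$ induces on the eigenvalues $\mu'$ of $M+zz^T$ the density $\Delta(\mu')\prod_{i,j}|\mu_i'-\mu_j|^{-1/2}$, supported on $\mu_1'>\mu_1>\mu_2'>\dots>\mu_r'>\mu_r$.*

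**Proof.** In an eigenbasis of $M$, the secular equation gives $z_j^2=\prod_i|\mu_i'-\mu_j|/\prod_{i\ne j}|\mu_i-\mu_j|$. By Cauchy's determinant formula, the map $\mu'\mapsto(z_j^2)_j$ has Jacobian $\Delta(\mu')/\Delta(\mu)$. Summing over the signs of the $z_j$ turns $dz$ into $\prod_j d(z_j^2)/|z_j|$, which gives the claim. ∎

**Lemma 2.4.** *For $\lambda_1>\dots>\lambda_r>0$,*
$$\sum_{\varepsilon\in\{\pm1\}^r}|\Delta(\varepsilon_1\lambda_1,\dots,\varepsilon_r\lambda_r)|=2^r\Delta(\lambda^2)^{1/2}\prod_{i<j}\big(1-\lambda_j^2/\lambda_i^2\big)^{(-1)^{j-i}/2}.$$

**Proof.** Each summand equals $\det[\varepsilon_i^{i+j}\lambda_i^{r-j}]$. By multilinearity, the sum deletes the entries with $i+j$ odd and doubles the others. Two Vandermonde blocks remain, and the sum is $2^r\prod_i\lambda_i^{r-i}\prod_{i<j,\ j-i\text{ even}}(1-\lambda_j^2/\lambda_i^2)$. This equals the right-hand side. ∎

## 3 The probability that the infimum is attained

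With $u_i=\sigma_i^{2/3}$, define
$$\Pi(\sigma)=\prod_{i<j}\left(\frac{u_i^2-u_iu_j+u_j^2}{u_i^2+u_iu_j+u_j^2}\right)^{1/2}.$$
Each factor lies in $[3^{-1/2},1)$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $X\in\mathbb R^{n,m}$ have rank $1\le r<n$, let $\ell=\min(r,1+\log\kappa)$, and let $B$ have independent standard Gaussian entries. Then the probability that the infimum in $(\mathcal P)$ is attained satisfies*
$$(c/\ell)^r\,\Pi(\sigma)\ \le\ p(\sigma)\ \le\ 2^{-r/2}\,\Pi(\sigma).$$

The proof follows the logarithms of the eigenvalues of $A^2+z_1z_1^T+\dots+z_kz_k^T$ as $k$ grows, measured on a scale $a$. We obtain $p$ as a limit from $2N$ steps with $a=1/2$ followed by $N$ steps with $a=1$. We obtain $\Pi$ from $3N$ steps with $a=1/3$. The two chains can then be compared step by step.

### 3.1 Chains of rank-one updates

Let $\mathcal C=\{s\in\mathbb R^r:s_1>\dots>s_r\}$ and $a>0$. Write $\operatorname{spec}_a(M)=s\in\mathcal C$ if $M$ has eigenvalues $e^{as_i}$. Put $d_a(t)=\frac2a\sinh\frac{a|t|}2$ and
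$$\delta_a(s)=\prod_{i<j}d_a(s_i-s_j),\qquad \Theta_a(s)=\prod_{i<j}\tanh^{1/2}\frac{a(s_i-s_j)}2,$$
$$b_a(s)=2^r\prod_{i<j}\big(1-e^{-a(s_i-s_j)}\big)^{(-1)^{j-i}/2}.$$
If $s_1'>s_1>s_2'>\dots>s_r'>s_r$, let
$$q_a(s,s')=\left(\frac{\delta_a(s)\,\delta_a(s')}{\prod_{i,j}d_a(s_i'-s_j)}\right)^{1/2},$$
and let $q_a(s,s')=0$ otherwise. On nonnegative functions on $\mathcal C$, define
$$(Q_{a,w}\varphi)(s')=\int_{\mathcal C}\varphi(s)\,q_a(s,s')\,e^{-w([s']-[s])}\,ds,\qquad P_{a,N}=Q_{a,(2N-1)a/4}\cdots Q_{a,3a/4}\,Q_{a,a/4}.$$
All integrands are nonnegative, so integrals may be taken in any order. Relations between densities are understood almost everywhere.

**Lemma 3.2.** *Give $(A,z_1,\dots,z_N)\in\mathcal S^r\times\mathbb R^{r,N}$ Lebesgue measure. Put*
$$M_k=A^2+\sum_{j\le k}z_jz_j^T,\qquad s^k=\operatorname{spec}_a(M_k),\qquad x_k=[s^k]-[s^{k-1}].$$
*The density of $(s^0,\dots,s^N)$ is the product of*
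$$b_a(s^0)\prod_{k=1}^Nq_a(s^{k-1},s^k)\,e^{-(2k-1)ax_k/4} \tag{3.1}$$
*and the following function of the endpoint $y=s^N$:*
$$\omega_r\,2^{-r}a^{r(r+3)/4+rN/2}\,e^{a(2N+r+1)[y]/4}\,\delta_a(y)^{1/2}. \tag{3.2}$$
*If the measure is restricted to $A\succ0$, the same holds with $\Theta_{a/2}$ in place of $b_a$.*

**Proof.** For real $t,t'$ we have $|e^{at}-e^{at'}|=ae^{a(t+t')/2}d_a(t-t')$. In particular,
$$\Delta(e^{as})=a^{r(r-1)/2}e^{a(r-1)[s]/2}\delta_a(s). \tag{3.3}$$
Let $R(s)=e^{ar[s]/4}\delta_a(s)^{1/2}$. The eigenvalues of $A$ have absolute values $\lambda=e^{as^0/2}$. By Lemma 2.4, $s^0$ has density
$$\omega_r2^{-r}a^{r(r+3)/4}R(s^0)\,e^{a[s^0]/4}\,b_a(s^0).$$
For $A\succ0$, the factor $b_a(s^0)$ is replaced by $\Delta(\lambda)/\Delta(\lambda^2)^{1/2}=\Theta_{a/2}(s^0)$.

By Lemma 2.3, one update takes $s$ to $s'$ with density
$$a^{r/2}e^{a[s']/2}\,q_a(s,s')\,R(s')/R(s). \tag{3.4}$$
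Multiply these densities and use
$$\tfrac14[s^0]+\tfrac12\sum_{k=1}^N[s^k]=\tfrac{2N+1}4[s^N]-\sum_{k=1}^N\tfrac{2k-1}4x_k.\qquad∎$$

**Lemma 3.3.** *Fix $r$ and $a$, and put $g_{a,N}=2^{r/2}\big(2\pi e/(aN)\big)^{rN/2}$. As $N\to\infty$,*
$$\frac{P_{a,N}b_a(y)}{g_{a,N}\Theta_a(y)}\to1,\qquad \frac{P_{a,N}\Theta_{a/2}(y)}{g_{a,N}\Theta_a(y)}\to p(e^{-ay/2}),$$
*uniformly for $y\in\mathcal C$ outside a null set.*

**Proof.** We compute the density of $s^N$ in a second way. Let $\nu=(N-r-1)/2>0$. By (2.2), after rescaling $A$, the density of $M_N$ at $M$ is
$$\frac{\pi^{rN/2}\det(M)^\nu}{\Gamma_r(N/2)\,\nu^{r(r+1)/4}}\int_{A^2\prec\nu M}\det\big(I-M^{-1}A^2/\nu\big)^\nu\,dA. \tag{3.5}$$
Put $\tau=\operatorname{tr}(M^{-1}A^2)$ and $y=\operatorname{spec}_a(M)$. The integrand, extended by zero, lies between $\max(1-\tau/\nu,0)^\nu$ and $e^{-\tau}$. Under the normalized weight $e^{-\tau}dA$, the variable $2\tau$ has law $\chi^2_{r(r+1)/2}$, whatever $M$ is. Hence, uniformly in $M$, the integral is $1+o(1)$ times
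$$\int_{\mathcal S^r}e^{-\tau}dA=\pi^{r(r+1)/4}e^{a(r+1)[y]/4}\prod_{i<j}\Big(2\cosh\frac{a(y_i-y_j)}2\Big)^{-1/2}.$$
The integral restricted to $A\succ0$ is $p(e^{-ay/2})+o(1)$ times the same quantity, again uniformly.

By (3.3), the density of $s^N$ is (3.5) multiplied by $\omega_ra^{r(r+1)/2}e^{a(r+1)[y]/2}\delta_a(y)$. By Lemma 3.2, it is also $P_{a,N}b_a(y)$ multiplied by (3.2). The exponentials in $[y]$ cancel, and we get
$$P_{a,N}b_a(y)=\frac{2^r(\pi/a)^{rN/2}(\pi/\nu)^{r(r+1)/4}}{\Gamma_r(N/2)}\,\Theta_a(y)\,(1+o(1)).$$
The same formula holds for $P_{a,N}\Theta_{a/2}$, with last factor $p(e^{-ay/2})+o(1)$. Finally, Stirling's formula gives
$$\Gamma_r(N/2)\sim\pi^{r(r-1)/4}\nu^{-r(r+1)/4}(2\pi)^{r/2}\big(N/(2e)\big)^{rN/2},$$
so the constant is asymptotic to $g_{a,N}$. ∎

Now set
$$F_N=P_{1,N}\,P_{1/2,2N}\,b_{1/2},\qquad G_N=P_{1/3,3N}\,b_{1/3}.$$
The first limit in Lemma 3.3 gives $P_{1/2,2N}b_{1/2}=(1+o(1))g_{1/2,2N}\Theta_{1/2}$ uniformly. Since $P_{1,N}$ preserves inequalities, we may then apply the second limit with $a=1$. The constants satisfy $g_{1,N}\,g_{1/2,2N}=2^{r/2}g_{1/3,3N}$. Moreover, for $\sigma=e^{-y/2}$,
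$$\frac{\Theta_{1/3}(y)^2}{\Theta_1(y)^2}=\prod_{i<j}\frac{(u_j-u_i)(u_j^3+u_i^3)}{(u_j+u_i)(u_j^3-u_i^3)}=\Pi(\sigma)^2.$$
As $\Pi$ is bounded below for fixed $r$, we conclude that, uniformly outside a null set,
$$\frac{F_N(y)}{G_N(y)}\ \to\ 2^{r/2}\,\frac{p(e^{-y/2})}{\Pi(e^{-y/2})}. \tag{3.6}$$

### 3.2 Comparison of the chains and the upper bound

**Lemma 3.4.** *The kernel $q_a(s,s')$ is nonincreasing in $a$. For interlacing $s,s'$ and $x=[s']-[s]$,*
$$\log\frac{q_{1/3}(s,s')}{q_1(s,s')}\le\min(x/6,\,Cx^2).$$
*Moreover, $(2/3)^{r/2}\,b_{1/3}\le b_{1/2}\le b_{1/3}$.*

**Proof.** Let $a'<a$. The function $\psi=\log(d_a/d_{a'})$ extends to a smooth even function with $\psi(0)=0$. Its second derivative $\psi''=d_{a'}^{-2}-d_a^{-2}$ is nonnegative and bounded, and has integral $a-a'$ over $\mathbb R$. The intervals $(s_i,s_i')$ are disjoint, and their union $J$ has length $x$. We have
$$\log\frac{q_{a'}}{q_a}=\frac14\sum_{i,j}\big(\psi(s_i'-s_j)+\psi(s_i-s_j')-\psi(s_i-s_j)-\psi(s_i'-s_j')\big)=\frac14\int_J\!\int_J\psi''(t-t')\,dt\,dt'.$$
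This is nonnegative and at most $\frac14\min\big((a-a')x,\ x^2\sup\psi''\big)$, which proves the claims on $q_a$.

Next, let $\eta(t)=\log\frac{1-e^{-t/2}}{1-e^{-t/3}}$ for $t>0$. With $v=e^{-t/6}$ we have $\eta(t)=\log\big(1+\frac{v^2}{1+v}\big)$, so $\eta$ decreases from $\log\frac32$ to $0$. In
$$\log\frac{b_{1/2}(s)}{b_{1/3}(s)}=\frac12\sum_i\sum_{j>i}(-1)^{j-i}\eta(s_i-s_j),$$
each inner sum therefore lies in $[-\log\frac32,0]$. ∎

Operators of the type $Q_{a,w}$ are known as Baxter operators for Jack polynomials, where their commutativity is a basic property [13]. We need an inequality as well, and give a direct proof of both.

**Lemma 3.5.** *The operators $Q_{a,w}$ and $Q_{a,w'}$ commute. For fixed $w+w'$, the kernel of their product is nondecreasing in $|w-w'|$.*

**Proof.** Fix $s$ and consider the measure $q_a(s,s')q_a(s',s'')\,ds'ds''$. Put $x_1=[s']-[s]$ and $x_2=[s'']-[s']$. We claim that $(s'',x_1)$ and $(s'',x_2)$ have the same image measure.

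Choose $M$ with $\operatorname{spec}_a(M)=s$. Realize $s'$ and $s''$ by updates with $z_1$ and $z_2$, and put $H=I_2+[z_1\ z_2]^TM^{-1}[z_1\ z_2]$. Then $e^{ax_1}=H_{11}$ and $e^{a(x_1+x_2)}=\det H$. By (3.4), our measure is the image of $H_{11}^{-1/2}dz_1dz_2$, up to a factor depending only on $s$ and $s''$.

Multiply $[z_1\ z_2]$ on the right by a uniformly random rotation. This preserves Lebesgue measure, the point $s''$, and the eigenvalues $\beta_1>\beta_2$ of $H$. It gives $t=H_{11}$ the arcsine law on $(\beta_2,\beta_1)$. With the weight $H_{11}^{-1/2}$, the measure of $t$ is thus proportional to
$$\frac{dt}{\sqrt{t(\beta_1-t)(t-\beta_2)}}.$$
This is invariant under $t\mapsto\beta_1\beta_2/t$, which exchanges $x_1$ and $x_2$. The claim follows.

Consequently, the product of the two operators, in either order, has kernel
$$e^{-(w+w')([s'']-[s])/2}\int q_a(s,s')\,q_a(s',s'')\cosh\frac{(w-w')(x_1-x_2)}2\,ds'.\qquad∎$$

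**Proof of the upper bound in Theorem 3.1.** The parameters $w$ of the $3N$ operators in $F_N$ and in $G_N$ are, respectively,
$$\tfrac j2+\big\{\tfrac18,\tfrac14,\tfrac38\big\}\qquad\text{and}\qquad\tfrac j2+\big\{\tfrac1{12},\tfrac14,\tfrac5{12}\big\},\qquad 0\le j<N. \tag{3.7}$$
In $F_N$, replace every kernel $q_a$ by $q_{1/3}$ and replace $b_{1/2}$ by $b_{1/3}$, keeping the parameters $w$. By Lemma 3.4, this does not decrease $F_N$. All the operators now commute.

Next, replace each pair $\frac j2+\{\frac18,\frac38\}$ by $\frac j2+\{\frac1{12},\frac5{12}\}$. The sum of the pair is unchanged and its difference grows. By Lemma 3.5, this does not decrease the result either. Hence $F_N\le G_N$.

By (3.6), $p\le2^{-r/2}\Pi$ almost everywhere. Continuity gives the inequality for every $\sigma$. ∎

### 3.3 The lower bound

To reverse the comparison, we estimate its loss on a random chain. This requires a bound on the starting determinant.

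**Lemma 3.6.** *Let $D=\operatorname{diag}(u)$, and let $A\in\mathcal S^r$ have density proportional to $e^{-\operatorname{tr}(DA^2)/2}$. Then*
$$\mathbb E\log\det(D^{1/2}A^2D^{1/2})\ge r\log(r/\ell)-Cr.$$

**Proof.** The entries $A_{ij}$, $i\le j$, are independent centered Gaussians. Their variances are $1/u_i$ for $i=j$ and $1/(u_i+u_j)$ for $i<j$. The determinant equals $\prod_i\varrho_i^2$, where $\varrho_i$ is the distance from row $i$ of $D^{1/2}A$ to the span of the earlier rows. Deleting columns cannot increase $\varrho_i$. We do so in two ways.

First keep the columns $1,\dots,i$, and write the leading $i\times i$ block of $A$ as $\begin{bmatrix}A'&v\\v^T&\alpha\end{bmatrix}$. Then
$$\varrho_i^2\ge\frac{\Phi^2}{1+\|A'^{-1}v\|_2^2},\qquad \Phi=\sqrt{u_i}\,(\alpha-v^TA'^{-1}v).$$
Condition on $A'$ and put $\tau=\|A'^{-1}\|_F^2/u_i$, with $\tau=0$ if $i=1$. The entries of $v$ have variances in $[1/(2u_i),1/u_i]$. Hence $\Phi$ has variance at least $1+\tau/2$, and the denominator has mean at most $1+\tau$.

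For a polynomial $\Phi$ of degree at most two in Gaussian variables, the Carbery–Wright inequality [8] states that $\mathbb P\big(|\Phi|\le t\,(\mathbb E\Phi^2)^{1/2}\big)\le C\sqrt t$ for all $t>0$. It implies $\mathbb E\log\Phi^2\ge\log\mathbb E\Phi^2-C$. Applying Jensen's inequality to the denominator, we get $\mathbb E\log\varrho_i^2\ge-C$.

Second, let $\nu_i$ be the number of $j>i$ with $\sigma_j\le e\sigma_i$, and suppose that $\nu_i\ge1$. Keep these $\nu_i$ columns and the columns $j<i$. Since column $i$ is deleted, row $i$ is independent of the earlier rows. Its entries are independent, with variances $u_i/(u_i+u_j)\ge1/3$. The earlier rows span a space of codimension at least $\nu_i$. Thus $\varrho_i^2$ stochastically dominates $\chi^2_{\nu_i}/3$, and $\mathbb E\log\varrho_i^2\ge\log\nu_i-C$.

In all cases, $\mathbb E\log\varrho_i^2\ge\log(1+\nu_i)-C$. Group the indices by the integer part of $\log(\sigma_i/\sigma_1)$. There are at most $\ell$ nonempty groups. If their sizes are $r_j$, then
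$$\sum_i\log(1+\nu_i)\ge\sum_j\log r_j!\ge\sum_jr_j\log r_j-r\ge r\log(r/\ell)-r.\qquad∎$$

**Proof of the lower bound in Theorem 3.1.** *Step 1: comparison.* In $F_N$, replace every kernel by $q_1$ and replace $b_{1/2}$ by $(2/3)^{r/2}b_{1/3}$. By Lemma 3.4, this does not increase $F_N$. By Lemma 3.5, we may then apply the operators in increasing order of $w$. By (3.7), their parameters exceed those of $G_N$ by $\frac1{24},0,-\frac1{24}$, periodically. Using Lemma 3.4 again to pass from $q_1$ to $q_{1/3}$, we obtain
$$\frac{F_N(y)}{G_N(y)}\ge(2/3)^{r/2}\,\mathbb E_y\,e^{-\Xi},\qquad \Xi=\sum_{k=1}^{3N}\min\Big(\frac{x_k}6,Cx_k^2\Big)+\frac1{24}\sum_{j=0}^{N-1}(x_{3j+1}-x_{3j+3}). \tag{3.8}$$
Here $\mathbb E_y$ refers to the probability measure on chains ending at $s^{3N}=y$ whose density is proportional to (3.1), with $a=1/3$ and $3N$ steps.

*Step 2: a Gaussian model for this measure.* Take $D$ and $A$ as in Lemma 3.6. Let $z_k=D^{-1/2}\zeta_k$, where the $\zeta_k$ are standard Gaussian vectors, independent of each other and of $A$. Define $M_k$ and $s^k$ as in Lemma 3.2, with $a=1/3$.

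The joint density of $(A,z_1,\dots,z_{3N})$ is proportional to $e^{-\operatorname{tr}(DM_{3N})/2}$. For orthogonal $O$, the map $(A,z_k)\mapsto(OAO^T,Oz_k)$ preserves Lebesgue measure and the chain $(s^k)$. To compute the law of the chain, we may therefore average this density over $O$. The average depends only on $s^{3N}$. By Lemma 3.2, $\mathbb E_y$ is the conditional expectation given $s^{3N}=y$.

Almost surely $M_{3N}/(3N)\to D^{-1}$, so $(3N)^{3/2}e^{-s^{3N}/2}\to\sigma$. The function $p/\Pi$ is bounded, continuous and scale invariant. Evaluate (3.8) at $y=s^{3N}$ and take expectations. By (3.6) and Jensen's inequality,
$$p(\sigma)\ge3^{-r/2}\,\Pi(\sigma)\exp\Big(-\limsup_{N\to\infty}\mathbb E\,\Xi\Big). \tag{3.9}$$

*Step 3: the expected loss.* Put $W_k=D^{1/2}M_kD^{1/2}$. Then $x_k=3\xi_k$, where
$$\xi_k=\log\frac{\det W_k}{\det W_{k-1}}=\log(1+\zeta_k^TW_{k-1}^{-1}\zeta_k)\ge0.$$
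Let $k_0=2r+4$. The diagonal entries of $W_{k_0}$ have means at most $r+k_0$. Hadamard's inequality, Jensen's inequality and Lemma 3.6 give
$$\sum_{k\le k_0}\mathbb E\xi_k\le r\log(3r+4)-\mathbb E\log\det W_0\le r\log\ell+Cr.$$

For $k>k_0$, use $\xi_k\le\zeta_k^T(\sum_{j<k}\zeta_j\zeta_j^T)^{-1}\zeta_k$. The right-hand side has the law of a ratio $\chi_r^2/\chi^2_{k-r}$ of independent variables [14, Chapter 3]. Hence
$$\sum_{k>k_0}\mathbb E\xi_k^2\le\sum_{k>k_0}\frac{r(r+2)}{(k-r-2)(k-r-4)}\le r+2.$$

Finally, $W_k\succeq W_{k-1}$ and $\zeta_k$ is independent of $W_{k-1}$, so $\mathbb E\xi_k$ is nonincreasing. Therefore $\sum_j\mathbb E(\xi_{3j+1}-\xi_{3j+3})\le\mathbb E\xi_1$. Altogether,
$$\mathbb E\,\Xi\le\Big(\frac12+\frac18\Big)\sum_{k\le k_0}\mathbb E\xi_k+C\sum_{k>k_0}\mathbb E\xi_k^2\le r\log\ell+Cr.$$
Inserting this in (3.9) completes the proof. ∎

### 3.4 Dependence on the singular values

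Put $t_i=\log\sigma_i$ and
$$h(t)=\log\frac{\tanh t}{\tanh(t/3)}=2\operatorname{artanh}\frac1{2\cosh(2t/3)},\qquad h(0)=\log3.$$
Then $-\log\Pi=\frac12\sum_{i<j}h(t_i-t_j)$, and Theorem 3.1 gives
$$\log p(\sigma)=-\frac14\sum_{i,j}h(t_i-t_j)+O(r\log2\ell), \tag{3.10}$$
with an absolute implied constant. Since $h$ is bounded and continuous and $\ell\le r$, the following is immediate.

**Corollary 3.7.** *If $r\to\infty$ and the empirical distribution of the $\log\sigma_i$ converges weakly to a probability measure $\mu$ on $\mathbb R$, then*
$$\frac{\log p(\sigma)}{r^2}\to-\frac14\iint h(t-t')\,d\mu(t)\,d\mu(t').$$

A point mass gives the exponent $(\log3)/4$ of [9]. Every other $\mu$ gives a strictly smaller one. The next result shows how much ill-conditioning can raise the probability.

**Corollary 3.8.** *Let $r\to\infty$ and $K\to\infty$ with $\log K\,\log\log K=o(r)$. Then*
$$\max_{\sigma:\ \kappa\le K}\ p(\sigma)=\exp\Big(-\Big(\frac{\pi^2}8+o(1)\Big)\frac{r^2}{\log K}\Big).$$
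*The same asymptotic formula holds for $p(\sigma)$ when $\sigma_i=K^{(i-1)/(r-1)}$.*

**Proof.** Put $\Lambda=\log K$. For $\kappa\le K$, the error in (3.10) is uniformly $o(r^2/\Lambda)$. The function $h$ is positive, even and decreasing on $[0,\infty)$. From $\int_0^\infty\log\coth t\,dt=\pi^2/8$ we get $\int_{\mathbb R}h=\pi^2/2$. Also, $h$ is a positive definite function, because $1/\cosh$ is one and $\operatorname{artanh}$ has nonnegative Taylor coefficients.

By scaling, assume $t_i\in[0,\Lambda]$. Apply the Cauchy–Schwarz inequality for the kernel $h(t-t')$ to the counting measure on the $t_i$ and to Lebesgue measure on $[-\sqrt\Lambda,\Lambda+\sqrt\Lambda]$. This gives
$$\sum_{i,j}h(t_i-t_j)\ge\frac{r^2\big(\int_{-\sqrt\Lambda}^{\sqrt\Lambda}h\big)^2}{(\Lambda+2\sqrt\Lambda)\int_{\mathbb R}h}=\Big(\frac{\pi^2}2-o(1)\Big)\frac{r^2}\Lambda.$$
For equally spaced $t_i$, comparison of each row sum with an integral gives
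$$\sum_{i,j}h(t_i-t_j)\le r\log3+\frac{\pi^2}2\,\frac{r(r-1)}\Lambda.$$
Both claims now follow from (3.10). ∎

## 4 Lower bounds when the infimum is not attained

In this section $X$ and $B$ are fixed, and implied constants may depend on them. We assume $\gamma>0$. For Gaussian $B$, this holds with probability $1-p(\sigma)$ by Lemma 2.2.

### 4.1 The norm of approximate solutions

**Theorem 4.1.** *Let $\gamma>0$ and $\theta=\|\Sigma^{-1}S\Sigma^{-1}\|_2$. Every $A\in\mathcal S^n_\succeq$ satisfies*
$$f(A)-f^*\ge\frac{\gamma}{\|A\|_2+\theta}.$$
*For every $\rho\ge1$, there is $H_\rho\in\mathcal S^n_\succeq$ with $\|H_\rho\|_2\le\rho+O(1)$ and $f(H_\rho)-f^*=\gamma/\rho+O(\rho^{-2})$.*

**Proof.** The leading block of the inequality $A^2\preceq\|A\|_2A$, in the basis $U$, gives $A_{21}^TA_{21}\preceq\|A\|_2A_{11}$. Therefore
$$\sqrt\gamma\le\|A_{21}S^{1/2}\|_F+\|(Z-A_{21})S^{1/2}\|_F\le\sqrt{\|A\|_2\operatorname{tr}(SA_{11})}+\sqrt\theta\,\|(A_{21}-Z)\Sigma\|_F.$$
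The Cauchy–Schwarz inequality and (2.1) give the first claim.

Let $P$ be the orthogonal projector onto $\ker\hat A$. Put $Z_0=ZP$, $Z_1=Z-Z_0$ and
$$U^TH_\rho U=\begin{bmatrix}\hat A&Z_1^T\\Z_1&Z_1\hat A^\dagger Z_1^T\end{bmatrix}+\begin{bmatrix}Z_0^TZ_0/\rho&Z_0^T\\Z_0&\rho I\end{bmatrix},$$
where $\hat A^\dagger$ is the pseudoinverse. Both terms are positive semidefinite, and the norm bound is clear. Since $S=PSP$, formula (2.1) gives $f(H_\rho)-f^*=\gamma/\rho+\|Z_0^TZ_0\Sigma\|_F^2/\rho^2$. ∎

Thus the least spectral norm of a feasible $A$ with $f(A)\le f^*+\epsilon$ is $\gamma/\epsilon+O(1)$ as $\epsilon\to0$. The matrices $A_\epsilon$ of [11, Theorem 3.1], with the smallest admissible lower right block, have norm $O(1/\epsilon)$. This order cannot be improved.

### 4.2 First-order methods on the unreduced problem

Let $L=\|X\|_2^2$, and let $\mathcal P_\succeq$ be the projection onto $\mathcal S^n_\succeq$. Starting from $E_0=A_0\succeq0$, consider
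$$Y_k=(1-\alpha_k)A_{k-1}+\alpha_kE_{k-1},\quad A_k=\mathcal P_\succeq\big(Y_k-\tfrac1L(Y_kX-B)X^T\big),\quad E_k=A_{k-1}+\frac{A_k-A_{k-1}}{\alpha_k}.$$
The choice $\alpha_k=1$ is the projected gradient method. The choice $\alpha_1\in(0,1)$ and $\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2$, with $\alpha_{k+1}>0$, is the fast gradient method of [11] applied directly to $(\mathcal P)$, whose strong convexity parameter is zero.

**Theorem 4.2.** *Let $\gamma>0$. For every fixed initialization, $f(A_k)-f^*=\Theta(k^{-1/3})$ for the projected gradient method, and $f(A_k)-f^*=\Theta(k^{-2/3})$ for the fast gradient method.*

**Proof.** We use the standard potential argument with an arbitrary comparison point, which does not require a minimizer; compare [3]. For every feasible $W$, a projected gradient step satisfies [4, Lemma 2.3]
$$f(A_k)\le f(W)+L\big(\|Y_k-W\|_F^2-\|A_k-W\|_F^2\big).$$
Let $H\succeq0$ and $e_k=f(A_k)-f(H)$. Taking $W=(1-\alpha_k)A_{k-1}+\alpha_kH$ gives
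$$e_k\le(1-\alpha_k)e_{k-1}+L\alpha_k^2\big(\|E_{k-1}-H\|_F^2-\|E_k-H\|_F^2\big).$$

For the gradient method, sum these inequalities, use that $f(A_k)$ is nonincreasing, and put $\tau_k=k$. For the fast gradient method, multiply by $\tau_k=\alpha_k^{-2}$ and sum. In that case $\tau_k=\Theta(k^2)$, because $\frac12\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le1$. In both cases,
$$\tau_ke_k+L\|E_k-H\|_F^2\le L\|A_0-H\|_F^2+\frac{1-\alpha_1}{\alpha_1^2}\big(f(A_0)-f^*\big).$$

Choose $H=H_\rho$ with $\rho=\tau_k^{1/3}$. Then
$$\tau_k\big(f(A_k)-f^*\big)+L\|E_k-H_\rho\|_F^2=O(\tau_k^{2/3}).$$
This gives $f(A_k)-f^*=O(\tau_k^{-1/3})$ and $\|E_k\|_F=O(\tau_k^{1/3})$. Since $A_k$ is a convex combination of $E_0,\dots,E_k$ and $\tau_k$ increases, also $\|A_k\|_2=O(\tau_k^{1/3})$. Theorem 4.1 now gives the matching lower bound. ∎

**Remark 4.3.** The sublinear rates quoted in [11, Section 4.1] presuppose a minimizer. For Gaussian $B$ and $1\le r<n$, they fail on the unreduced problem with probability $1-p(\sigma)$. The method AN-FGM of [11] is not affected, because it solves the strongly convex subproblem.

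## 5 Conclusion

For Gaussian $B$ and $1\le\operatorname{rank}(X)<n$, we have shown that the product $\Pi(\sigma)$ gives the probability that $(\mathcal P)$ has a solution. It is accurate up to a factor $e^{O(r)}$ for bounded condition numbers, and up to $e^{O(r\log 2r)}$ in all cases. This explains the observation in [11, Remark 5.1] quantitatively. On the complementary event, almost surely, approximate solutions must have norm of order at least $1/\epsilon$, and the two gradient methods lose their usual rates on the unreduced problem. We do not know whether the factor $\ell^{-r}$ can be removed from the lower bound in Theorem 3.1.
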